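# Beyond Transport Weights: the Approximation Threshold for Discrepancy-Based Active Domain Adaptation

Claude

*Autonomous unpublished manuscript*

## Abstract

In active domain adaptation, a learner queries a few target labels and reweights its labeled data to resemble the target. Guo et al. (2026) bound the excess risk by a discrepancy plus a penalty on the weights. They replace the discrepancy by a transport cost, which makes the objective supermodular and gives greedy selection a $1-1/e$ guarantee. This replacement can be very lossy, and we determine how much of the loss an efficient algorithm can recover.

We first show that transport costs are the only discrepancies with a supermodular objective. We then identify the approximation threshold for algorithms that may exceed the query budget by a constant factor. It is the largest norm $\kappa$ of a pointwise minimum of test functions. A weak transport relaxation attains $\kappa$, whereas ordinary transport can lose a factor of order $\kappa^2$. Conversely, for every fixed type of local constraint on the test functions, used alongside directed pairwise costs, improving on its $\kappa$ is NP-hard. Even with symmetric costs, admitting any one symmetric constraint that is not pairwise makes it NP-hard to achieve any constant in place of $1-1/e$.

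## 1 Introduction

A predictor trained on one distribution often has to be used on another. In active domain adaptation, the learner holds a labeled source set $S$ and an unlabeled target set $T$. It chooses $k$ target points to label and assigns training weights $w$ to all labeled points.

Guo et al. (2026) show that the excess risk of weighted empirical risk minimization is controlled by $\|w\|_2$ and a discrepancy between the weighted data and the target. The discrepancy is a supremum over test functions, namely differences of conditional risks.

**Regularized transport weighting.** To obtain an algorithm, Guo et al. keep only pairwise information about the test functions, in the form of bounds $f(t)-f(s)\le c(s,t)$. The discrepancy becomes a transport cost, and the resulting objective, RTW, is supermodular in the query set. This gives two guarantees for greedy selection:

- With $k$ queries, it achieves a $1-1/e$ fraction of the best possible decrease in the objective.
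- If some $k$ queries reduce the objective to an $\eta$ fraction of its initial value, it reaches a $(1+\varepsilon)\eta$ fraction with $\lceil k\log(1/(\varepsilon\eta))\rceil$ queries.

Pairwise bounds discard information. For example, the test functions may have small second differences or small norm in a kernel space. Such knowledge can give a much smaller risk bound, so we ask:

> *How much tighter than transport can the discrepancy be, if queries must still be selected efficiently?*

### 1.1 Model and Our Contributions

Let $X$ be a finite feature space with at least two points. Let $S$ and $T$ be nonempty multisets in $X$, let $N=|T|$, and let $\mu$ be the empirical distribution of $T$. Distinct samples have separate weights even if their features coincide.

A **test class** is a closed convex set $F\subset\mathbb R^X$ that is invariant under adding constants, is bounded modulo constants, and contains a neighborhood of $0$. It is **symmetric** if $F=-F$. For vectors $v$ whose entries sum to zero, and for points $s,t$, put
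$$
D_F(v)=\max_{f\in F}\langle v,f\rangle,\qquad c(s,t)=\max_{f\in F}\big(f(t)-f(s)\big).
$$

> **Definition 1.1.** For $\lambda\ge0$ and a query set $A\subseteq T$, the regularized discrepancy is
> $$
> J(A)=\min_{w\in\Delta(S\cup A)}\ D_F(\mu-\nu_w)+\lambda\|w\|_2^2,
> $$
> where $\Delta(S\cup A)$ is the probability simplex and $\nu_w=\sum_i w_i\delta_i$.

We call $F$ a **transport class** if $F=\{f: f(t)-f(s)\le c(s,t)\text{ for all }s,t\}$. In that case $J(A)=\mathrm{RTW}_\lambda(S\cup A)$, by Kantorovich–Rubinstein duality.

Every test class has the same statistical meaning. Let $g_h$ be the conditional risk of hypothesis $h$, and let $h^*$ minimize $\langle\mu,g_h\rangle$. If $F$ contains every $g_h-g_{h^*}$, then the proof of Theorem 3.1 of Guo et al. bounds the excess risk on the target pool, with $D_F(\mu-\nu_w)$ as the bias term. Symmetry is not needed for this.

Our results are governed by one parameter.

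> **Definition 1.2.** Let $\kappa(F)\ge1$ be the least number $\kappa$ such that the pointwise minimum of any finitely many members of $F$ belongs to $\kappa F$.

**Limits of supermodularity.** The function $J$ is supermodular for all datasets and all $\lambda$ exactly when $F$ is a transport class (Theorem 3.1). For symmetric $F$, passing to transport loses a factor of at most $\kappa(F)^2$, and this loss can occur (Proposition 3.2).

**An algorithm with factor $\kappa$.** We relax the discrepancy to a *weak* transport cost and round a convex program. This extends the second guarantee above to every symmetric test class, with $(1+\varepsilon)\kappa\eta$ in place of $(1+\varepsilon)\eta$ (Theorem 4.2). For fixed $\kappa,\varepsilon,\eta$ it uses $O(k)$ queries. It also covers the directed networks defined in Section 4.

**A matching lower bound for every constraint type.** Our main result is that $\kappa$ cannot be improved (Theorem 5.1). Fix any test class $F_0$ on finitely many points, and consider classes built from copies of $F_0$ and directed pairwise bounds. The approximation threshold with $O(k)$ queries is exactly $\kappa(F_0)$. For symmetric $F_0$ and symmetric pairwise bounds we obtain a dichotomy. Either $F_0$ is a transport class and the $1-1/e$ guarantee holds, or no constant fraction of the optimal decrease is achievable unless P = NP.

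## 2 Related Work

**Query selection by distribution matching.** The closest work is Guo et al. (2026), whose objective extends the $k$-medoids rule of de Mathelin et al. (2022). Submodular guarantees for partial transport appear in Kawano et al. (2022) and Chanda et al. (2026). All of these use pairwise costs. Chattopadhyay et al. (2013) select queries and weights through a convex relaxation of maximum mean discrepancy (MMD).

**Lattices and weak transport.** The description of translation-invariant convex lattices by difference constraints is classical (Murota, 2003), and we include its short proof. Léger and Sylvestre (2025) use submodularity of the dual problem to derive comparison principles for transport.

Weak transport costs and their duality were developed by Gozlan et al. (2017). Their connection with function classes closed under minima goes back to Strassen (1965); see also Pramenković (2025). Lemma 4.1 is a quantitative, finite form of that duality. What we add is the proof that this relaxation is computationally optimal.

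**Hardness of sparse selection.** Sparse approximation with an arbitrary dictionary is hard even when the sparsity budget is relaxed (Arora et al., 1997; Foster et al., 2015). Those reductions are free to choose the geometry. Ours must work with a prescribed local constraint, however close it is to pairwise, and recover its exact constant. We use the multi-prover idea of Feige (1998). Seeking a threshold for every constraint type follows Raghavendra (2008), although our techniques differ and we do not need the Unique Games Conjecture. We know of no earlier classification of this kind for discrepancies.

## 3 Transport and the Limits of Supermodularity

Recall that $J$ is supermodular if $J(A\cup A')+J(A\cap A')\ge J(A)+J(A')$ for all $A,A'$.

**Theorem 3.1.** *For a test class $F$, the function $J$ is supermodular for all $S$, $T$ and $\lambda>0$ if and only if $F$ is a transport class.*

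The "if" direction is Theorem C.1 of Guo et al. For the converse, we show that exact importance weighting is optimal precisely when the weights, multiplied by $2\lambda$, form a member of $F$. Supermodularity then forces $F$ to be closed under minima and maxima.

Let $\mathrm{OT}_c$ denote the optimal transport cost for $c$. By Theorem 3.1, it is the smallest discrepancy above $D_F$ that always gives a supermodular objective. The next statement measures what it loses.

**Proposition 3.2.** *If $F$ is symmetric, then $D_F\le \mathrm{OT}_c\le\kappa(F)^2D_F$. In particular, a symmetric $F$ is a transport class exactly when $\kappa(F)=1$.*

*For every integer $n\ge2$, there is a symmetric class with $\kappa(F)=n$ for which the factor $n^2$ is attained. On an instance over this class with $k=\lambda=0$, the RTW weights have discrepancy at least $\frac34n^2$ times the optimum.*

Both proofs are in Appendix A.

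## 4 Our Algorithm and Its Approximation Guarantee

We first describe how local constraints are combined. A **gadget** is a fixed test class $F_0\subset\mathbb R^r$. An **$F_0$-network** is a test class defined by finitely many constraints of two types:

- *Tuples:* $(f(x_1),\dots,f(x_r))\in F_0$, for distinct points $x_1,\dots,x_r$.
- *Wires:* $-b\le f(y)-f(x)\le a$, for positive rationals $a,b$. If $a=b$, the wire is symmetric and has length $a$.

Wires are preserved by pointwise minima, so every $F_0$-network has $\kappa(F)\le\kappa(F_0)$.

For example, a bound on second differences gives the gadget
$$
|f_1-f_2|\le1,\qquad |f_3-f_2|\le1,\qquad |f_1-2f_2+f_3|\le2\sigma\qquad(0<\sigma<1).
$$
It has $\kappa=1/\sigma$, attained by the minimum of $(-1,0,1)$ and $(1,0,-1)$. The MMD of a strictly positive definite kernel on $r\ge3$ points also has $\kappa>1$, because its test class is symmetric and is not a polyhedron.

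### 4.1 Weak transport weights

RTW charges separately for each entry of a transport plan. We instead charge for each row as a whole. For a sample $i$ and a nonnegative vector $m$, define
$$
d_i(m)=D_F\Big(\sum_t m_t(\delta_t-\delta_i)\Big).
$$
This function is convex, positively homogeneous, and at most $\sum_t m_tc(i,t)$.

A *plan* on a set $I$ of samples is a matrix $\pi\in\mathbb R_{\ge0}^{I\times T}$ whose columns each sum to $1/N$. We write $\pi_i$ for its rows and $w_i$ for its row sums. Put
$$
W(A)=\min_{\pi\text{ a plan on }S\cup A}\ \sum_i d_i(\pi_i)+\lambda\sum_iw_i^2 .
$$

**Lemma 4.1.** *For every weight vector $w$, the minimum of $\sum_i d_i(\pi_i)$ over plans with row sums $w$ lies between $D_F(\mu-\nu_w)$ and $\kappa(F)D_F(\mu-\nu_w)$. Hence $J\le W\le\kappa(F)J$.*

Given the current query set $A$, we solve the following convex program over plans $\pi$ on $S\cup T$ and vectors $y\in[0,1]^{S\cup T}$, with the convention $0/0=0$:
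$$
\begin{aligned}
\min\quad&\sum_i d_i(\pi_i)+\lambda\sum_i w_i^2/y_i\\
\text{s.t.}\quad&\pi_{it}\le y_i/N,\qquad y_i=1\ \ (i\in S\cup A),\qquad \sum_{i\in T\setminus A}y_i\le k .
\end{aligned}\tag{1}
$$
The term $w_i^2/y_i$ is the standard perspective relaxation (Frangioni and Gentile, 2006).

The algorithm uses a constant $\Gamma\ge1$. If $F$ is symmetric, take $\Gamma=\kappa(F)$ or any upper bound on it. If $F$ is an $F_0$-network, take $\Gamma=b_1/b_0$, where
$$
\{f:\operatorname{osc}f\le b_0\}\subseteq F_0\subseteq\{f:\operatorname{osc}f\le b_1\},\qquad \operatorname{osc}f=\max f-\min f.
$$

> **Algorithm 1: Weak Transport Weights**
>
> **Inputs:** $S,T,F,\lambda,k$ and $\varepsilon,\eta\in(0,1]$.
>
> 1. Set $A=\varnothing$ and $\theta=\varepsilon/(8\Gamma)$.
> 2. Repeat $1+\lceil\log_4(1/\eta)\rceil$ times: solve (1), and add each $i\in T\setminus A$ to $A$ independently with probability $\min\{1,y_i/\theta^2\}$.
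> 3. Output $A$ and the row sums $w$ of a plan attaining $W(A)$.

### 4.2 Algorithmic guarantee

**Theorem 4.2.** *Let $F$ be symmetric or an $F_0$-network. Suppose that some $A^*\subseteq T$ with $|A^*|\le k$ has $J(A^*)\le\eta J(\varnothing)$. Then Algorithm 1 makes $O\big(\Gamma^2\varepsilon^{-2}k\log(2/\eta)\big)$ queries in expectation, and*
$$
\mathbb E\big[D_F(\mu-\nu_w)+\lambda\|w\|_2^2\big]\le(1+\varepsilon)\,\kappa(F)\,\eta\,J(\varnothing).
$$

The algorithm uses only features. It runs in polynomial time whenever convex programs involving $D_F$ can be solved efficiently, for example when $F$ is given by a linear program. We ignore the arbitrarily small error incurred in solving them. The proof is in Appendix B.

## 5 Matching Lower Bounds

**Theorem 5.1.** *Consider any one of the following families of test classes, with the indicated constant $\kappa^*$.*

- **(a)** *$F_0$-networks, for any fixed gadget with $\kappa(F_0)>1$. Here $\kappa^*=\kappa(F_0)$.*
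- **(b)** *The same networks with only symmetric wires. Here $\kappa^*=2\kappa(F_0)/(\kappa(F_0)+1)$.*
- **(c)** *Symmetric classes given by linear programs and satisfying $\kappa(F)\le\kappa^*$, for any fixed rational $\kappa^*>1$.*

*Fix $\lambda\ge0$, $C\ge1$, a rational $\beta\in(0,1]$, and a sufficiently small $\varepsilon>0$. It is NP-hard to distinguish the following two cases.*

- **Yes:** *some $A$ with $|A|\le k$ has $J(A)\le(1+\varepsilon)(\beta/\kappa^*)\,J(\varnothing)$.*
- **No:** *every $A$ with $|A|\le Ck$ has $J(A)\ge(1-\varepsilon)\,\beta\,J(\varnothing)$.*

Parts (a) and (c) show that the factor in Theorem 4.2 is optimal unless NP $\subseteq$ BPP. It is optimal for each gadget separately, and also among symmetric classes with a given $\kappa$. Indeed, suppose an algorithm had a smaller expected factor with $O(k)$ expected queries. By Markov's inequality, on a Yes instance it would find a set violating the No condition with constant probability. This can be checked by convex programming, after approximating the fixed gadget by a rational polyhedron if necessary.

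Part (b) with $\beta=1$ addresses the $1-1/e$ guarantee. In the Yes case the decrease is a constant fraction of $J(\varnothing)$, and in the No case it is at most $\varepsilon J(\varnothing)$. Together with Proposition 3.2 this gives a dichotomy.

**Corollary 5.2.** *Let $F_0$ be symmetric, and consider maximizing $J(\varnothing)-J(A)$ subject to $|A|\le k$ on $F_0$-networks with symmetric wires. If $F_0$ is a transport class, then so is every such network, and the greedy algorithm of Guo et al. achieves $1-1/e$. Otherwise, achieving any constant factor is NP-hard, even with $Ck$ queries for any constant $C$.*

The main step is to build, from an arbitrary gadget, a network in which queries are useful only in combination. Call a function *admissible* if it satisfies all constraints of a network.

**Lemma 5.3.** *Let $0<\rho<\kappa(F_0)$. There are a rational $\Lambda>0$ and a connected $F_0$-network $G$ with symmetric wires, containing distinct inputs $\tau_1,\dots,\tau_q$ and outputs $a_1,\dots,a_q$, such that:*

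1. *Every admissible $f$ satisfies $\frac1q\sum_j f(\tau_j)-\frac1q\sum_jf(a_j)\le\Lambda/\rho$.*
2. *For each $j$, some admissible $f_j$ with values in $[0,\Lambda]$ vanishes at $a_j$ and equals $\Lambda$ at every input.*

Thus the outputs together represent the inputs with discrepancy at most $\Lambda/\rho$, while any single output has discrepancy at least $\Lambda$.

For property 1 we stack shifted copies of the gadget along a line. For property 2 we pass to a cover of large girth. There, each tuple near a given output is reached through a single coordinate, and at a single coordinate a minimum of test functions agrees with an actual test function. Appendix C gives the construction and the reduction.

## 6 Conclusion

Transport is the largest setting in which the supermodularity argument for RTW applies. With $O(k)$ queries, weak transport reduces the worst-case loss from $\kappa^2$ to $\kappa$, and any further improvement is NP-hard. These results concern minimizing the regularized discrepancy, and are not lower bounds on the risk of arbitrary learners. One constant remains open. For a fixed gadget with only symmetric wires, we place the threshold between $2\kappa/(\kappa+1)$ and $\kappa$.

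## A Proofs from Section 3

Both proofs use a standard representation. Suppose $g(t)-g(s)\le c(s,t)$ for all $s,t$. Choose $f_{st}\in F$ attaining $c(s,t)$, and shift it so that $f_{st}(s)=g(s)$. Then $\max_tf_{st}\ge g$, with equality at $s$. Therefore
$$
g=\min_s\max_t f_{st}.\tag{2}
$$

### A.1 Proof of Theorem 3.1

Assume that $J$ is always supermodular. By (2), it suffices to show that $F$ is closed under pairwise minima and maxima. The class $F$ is closed and invariant under adding constants, and its rational points are dense in it. So we need only consider positive rational $f,f'\in F$.

Let $S$ contain one copy of each point of $X$, and let $T$ contain $M$ copies of each, so that $\mu$ is uniform. For $n\in\{1,\dots,M\}^X$, let $A_n$ consist of the first $n_x-1$ target copies of each $x$. It is optimal to divide weight equally among copies, so
$$
J(A_n)=\min_{\nu\in\Delta(X)}\Big[D_F(\mu-\nu)+\lambda\sum_x\frac{\nu_x^2}{n_x}\Big]\le U(n):=\lambda\sum_x\frac{\mu_x^2}{n_x}.
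$$
For $\nu=\mu-v$, the bracket equals
$$
U(n)+D_F(v)-\langle v,2\lambda\mu/n\rangle+\lambda\sum_xv_x^2/n_x,
$$
where $\mu/n$ is taken coordinatewise. Every sufficiently small zero-sum $v$ is feasible. Hence $J(A_n)=U(n)$ exactly when $D_F(v)\ge\langle v,2\lambda\mu/n\rangle$ for all zero-sum $v$. By separation, this holds exactly when $2\lambda\mu/n\in F$.

Choose $\lambda>0$ so that $n=2\lambda\mu/f$ and $n'=2\lambda\mu/f'$ are integer vectors, and take $M$ large enough. Supermodularity gives
$$
J(A_{n\vee n'})+J(A_{n\wedge n'})\ge U(n)+U(n')=U(n\vee n')+U(n\wedge n').
$$
So $J=U$ at both $n\vee n'$ and $n\wedge n'$. This says that $f\wedge f'$ and $f\vee f'$ belong to $F$. ∎

### A.2 Proof of Proposition 3.2

Write $\kappa=\kappa(F)$. By symmetry, maxima of members of $F$ lie in $\kappa F$. By (2), every $c$-Lipschitz function lies in $\kappa^2F$. Every member of $F$ is $c$-Lipschitz, so both inequalities follow. If $\kappa=1$, then $F$ is therefore a transport class. Conversely, transport classes are closed under minima.

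For the example, let $X=\{0,1\}^n\cup\{s\}$. Let $Pf(x)$ be the average of $f$ over the $n$ neighbors of $x$ in the cube. Let $\mu_0$ and $\mu_1$ be uniform on the even and odd vertices. Define $F$ by requiring, for all cube points $x,y$,
$$
|f(x)-f(y)|\le1,\qquad|f(x)-f(s)|\le\tfrac34,\qquad|Pf(x)-f(x)|\le\tfrac1n,\qquad|\langle\mu_0-\mu_1,f\rangle|\le\tfrac1{n^2}.
$$

A minimum $\varphi$ of members of $F$ satisfies the first two constraints, and hence $|P\varphi-\varphi|\le1$. It also satisfies $P\varphi(x)-\varphi(x)\le1/n$, by comparison with the function attaining the minimum at $x$. Averaging this over each parity class gives $|\langle\mu_0-\mu_1,\varphi\rangle|\le1/n$. Thus $\kappa\le n$.

The functions $x_i$ and $1-x_i$, extended by $f(s)=1/2$, belong to $F$. So distinct cube points have cost $1$. Transport between $\mu_0$ and $\mu_1$ therefore costs $1$, whereas $D_F(\mu_0-\mu_1)\le1/n^2$. By the first part, $\kappa=n$ and the factor $n^2$ is attained.

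Finally, let $T$ be the even vertices, and let $S$ be the odd vertices together with $s$. RTW puts all its weight on $s$, which has discrepancy $3/4$. Uniform weights on the odd vertices have discrepancy at most $1/n^2$. ∎

## B Proofs from Section 4

Removing mass from a row can increase $d_i$, because the row may rely on cancellation. The following lemma bounds this effect.

**Lemma B.1.** *Let $F$ be symmetric or an $F_0$-network. For every sample $i$ and every $m\ge0$:*

1. *$\sum_tm_tc(i,t)\le\Gamma d_i(m)$.*
2. *There is a vector $b\ge0$ with $\langle m,b\rangle\le\Gamma d_i(m)$ such that $d_i(m')\le d_i(m)+\langle m-m',b\rangle$ whenever $0\le m'\le m$.*

We derive the theorem first and then prove the two lemmas.

### B.1 Proof of Theorem 4.2

Consider a round that starts from $A$ and ends with $A'$. Let $(\pi,y)$ solve (1). Its value is at most $W(A^*)$, because the indicator of $S\cup A\cup A^*$ is a feasible $y$. Discard the rows with $y_i=0$, which are zero. Let $\pi^0$ be a plan attaining $W(A)$, with row sums $w^0$.

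Put $p_i=\min\{1,y_i/\theta^2\}$, and let $\xi_i$ indicate that $i\in S\cup A'$. Define
$$
Z_t=\sum_iN\pi_{it}\,\xi_i/p_i .
$$
Then $\mathbb EZ_t=1$. The summands are independent, and each one with $p_i<1$ lies in $[0,\theta^2]$. Hence $\operatorname{Var}Z_t\le\theta^2$. Conditioning on $\xi_i=1$ raises the mean by at most $\theta^2$ and does not raise the variance. Thus
$$
\mathbb E\big[(Z_t-1)_+\mid\xi_i=1\big]\le2\theta,\qquad \mathbb E\big[(1-Z_t)_+^2\big]\le\theta^2.\tag{3}
$$

We scale down the columns that have too much mass, and complete the others using $\pi^0$:
$$
\pi'_{it}=\frac{\xi_i}{p_i}\cdot\frac{\pi_{it}}{\max\{1,Z_t\}}+(1-Z_t)_+\,\pi^0_{it}.
$$
Every column sums to $1/N$, so $\pi'$ is a plan on $S\cup A'$.

**Bias.** Let $(b_{it})_t$ be the vector that Lemma B.1 provides for $\pi_i$. Subadditivity and the inequality $1-1/\max\{1,Z\}\le(Z-1)_+$ give
$$
d_i(\pi'_i)\le\frac{\xi_i}{p_i}\Big(d_i(\pi_i)+\sum_t(Z_t-1)_+\pi_{it}b_{it}\Big)+\sum_t(1-Z_t)_+\pi^0_{it}\,c(i,t).
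$$
By (3) and Lemma B.1,
$$
\mathbb E\,d_i(\pi'_i)\le(1+2\theta\Gamma)\,d_i(\pi_i)+\theta\Gamma\, d_i(\pi_i^0).
$$

**Regularization.** The row sums of $\pi'$ satisfy $w_i'\le\xi_iw_i/p_i+\sum_t(1-Z_t)_+\pi^0_{it}$. By Minkowski's inequality, (3), and $p_i\ge y_i$,
$$
\mathbb E\,(w_i')^2\le\Big(\frac{w_i}{\sqrt{y_i}}+\theta w_i^0\Big)^2\le(1+\theta)\frac{w_i^2}{y_i}+2\theta(w^0_i)^2 .
$$

**Iteration.** Put $\gamma=2\theta\Gamma=\varepsilon/4$. Summing the two bounds over $i$ gives
$$
\mathbb E\,W(A')\le(1+\gamma)W(A^*)+\gamma W(A).
$$
After $R=1+\lceil\log_4(1/\eta)\rceil$ rounds, Lemma 4.1 yields
$$
\mathbb E\,W(A)\le\frac{1+\gamma}{1-\gamma}W(A^*)+\gamma^RW(\varnothing)\le\Big(1+\frac{2\varepsilon}3+\frac\varepsilon4\Big)\kappa(F)\,\eta\, J(\varnothing).
$$
By the same lemma, the output weights have objective at most $W(A)$. Each round adds at most $k/\theta^2$ queries in expectation. ∎

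### B.2 Proofs of the lemmas

**Proof of Lemma 4.1.** The lower bound follows from subadditivity of $D_F$.

For the upper bound, apply the minimax theorem to the bilinear expression $\sum_{i,t}\pi_{it}(f_i(t)-f_i(i))$, where each $f_i$ ranges over $F$ modulo constants. It gives functions $f_i\in F$ for which the minimum in the lemma equals the ordinary transport value with costs $f_i(t)-f_i(i)$.

By linear programming duality, this value is $\sum_t\alpha_t/N-\sum_iw_iu_i$ for some numbers satisfying $\alpha_t-u_i\le f_i(t)-f_i(i)$. Shift each $f_i$ so that $f_i(i)=u_i$, and let $\varphi=\min_if_i$. Then $\varphi(t)\ge\alpha_t$ and $\varphi(i)\le u_i$. The value is therefore at most $\langle\mu-\nu_w,\varphi\rangle\le\kappa(F)D_F(\mu-\nu_w)$. ∎

**Proof of Lemma B.1.** The function $c(i,\cdot)$ is a maximum of finitely many members of $F$ that vanish at $i$. If $F$ is symmetric, it lies in $\kappa(F)F$. If $F$ is a network, it satisfies every wire and has oscillation at most $b_1$ on every tuple. In both cases it lies in $\Gamma F$, which proves part 1.

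For symmetric $F$, part 2 holds with $b=c(i,\cdot)$, by the triangle inequality and part 1.

Now let $F$ be a network, and put $v=\sum_tm_t(\delta_t-\delta_i)$. The class $F$ is an intersection of constraint sets that all have $0$ in their interior. By the formula for the support function of an intersection (Rockafellar, 1970, Corollary 16.4.1), there is a decomposition
$$
v=\sum_ev_e\qquad\text{with}\qquad d_i(m)=\sum_eD_e(v_e).
$$
Here $v_e$ is a zero-sum vector on the points of constraint $e$, and $D_e$ is the support function of that constraint. Conversely, every such decomposition of a vector gives an upper bound on its discrepancy.

Write each $v_e$ as a flow on arcs from its positive part to its negative part, of total mass $\|v_e\|_1/2$. For a tuple, $D_e(v_e)$ is at least $b_0$ times this mass. Together these arcs form a flow with supplies $m$ and sink $i$. Decompose it into paths and cycles.

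Let $b_t$ be $b_1$ times the flow-weighted average number of tuple arcs on the paths from $t$, or $0$ if there are no such paths. Then $\langle m,b\rangle\le(b_1/b_0)\,d_i(m)$.

To pass from $m$ to $m'$, delete the fraction $1-m'_t/m_t$ of every path from $t$. The vector of each wire is multiplied by a number in $[0,1]$, so its cost does not increase. The cost of each tuple increases by at most $b_1$ times the mass deleted from its arcs. The total increase is at most $\langle m-m',b\rangle$. ∎

## C Proofs from Section 5

A Label Cover instance consists of a biregular bipartite graph $(U,V,E)$, alphabets $\Sigma_U$ and $\Sigma_V$, and maps $p_e:\Sigma_U\to\Sigma_V$ for $e\in E$. A labeling satisfies $e=(u,v)$ if $p_e$ sends the label of $u$ to the label of $v$. We use the following consequence of the PCP theorem and parallel repetition.

**Fact** (Raz, 1998; Feige, 1998). *For every $\delta>0$ there are fixed alphabets for which it is NP-hard to distinguish satisfiable instances from instances in which every labeling satisfies at most a $\delta$ fraction of the edges.*

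In all the reductions, $k=|U|$ and $S$ consists of $k$ copies of one point $s$. There is a *label point* $z_{u\sigma}$ for each $u\in U$ and $\sigma\in\Sigma_U$. Let $\zeta>0$ be a small constant. By taking disjoint copies of the instance, we may assume $\lambda/k\le\zeta$.

We prove the theorem from Lemma 5.3, and prove that lemma last.

### C.1 Proof of Theorem 5.1(a) and (b)

**Construction.** Take $G$, $q$ and $\Lambda$ from Lemma 5.3, with $\rho$ close to $\kappa(F_0)$. Let $\omega>0$ be rational, and put $\Theta=\Lambda+\omega$. For (a), take $\omega/\Lambda$ small. For (b), take $\omega=\Lambda$.

A *test* consists of a vertex $v\in V$ and a sequence of edges $e_j=(u_j,v)$, $j=1,\dots,q$, with repetitions allowed. We include $M$ copies of every test, and give each its own $q$ input points. In a uniformly random test, each $u_j$ is uniform on $U$.

For each test and each sequence $(\sigma_1,\dots,\sigma_q)$ with $p_{e_1}(\sigma_1)=\dots=p_{e_q}(\sigma_q)$, add a copy of $G$. Its inputs are the inputs of the test, and its other points are new. Attach its outputs by the wires
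$$
-\Lambda\le f(a_j)-f(z_{u_j\sigma_j})\le\omega.\tag{4}
$$
These wires are symmetric in case (b).

Let $T$ consist of all inputs and all label points. Join $s$ to every point of $T$ by a symmetric wire of length $\Theta/\beta$. The network is connected, so it defines a test class, and
$$
J(\varnothing)=\Theta/\beta+\lambda/k .
$$
Choose the constant $M$ so that label points make up at most a $\zeta$ fraction of $T$, and $Ck$ is at most $\zeta$ times the number of tests. The instance has polynomial size.

**Completeness.** Given a satisfying labeling $(\sigma_u)$, query the $k$ points $z_{u\sigma_u}$ and weight them uniformly. Every test has a copy of $G$ for the sequence $(\sigma_{u_j})_j$. By Lemma 5.3(1) and (4), every admissible $f$ satisfies
$$
\frac1q\sum_jf(\tau_j)\le\frac1q\sum_jf(z_{u_j\sigma_{u_j}})+\omega+\Lambda/\rho .
$$
Average this over the tests. Since the oscillation of $f$ on $T$ is at most $2\Theta/\beta$, we get
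$$
J(A)\le\omega+\Lambda/\rho+2\zeta\Theta/\beta+\zeta.\tag{5}
$$

**Soundness.** Suppose that no labeling satisfies more than a $\delta$ fraction of the edges. Let $|A|\le Ck$, and put $A_u=\{\sigma:z_{u\sigma}\in A\}$. Call a test *spoiled* if one of its inputs is queried, or if $p_{e_j}(A_{u_j})$ meets $p_{e_{j'}}(A_{u_{j'}})$ for some $j\ne j'$.

We first bound the fraction of spoiled tests. At most a $C/\ell$ fraction of the vertices $u$ have $|A_u|>\ell$. For fixed $j\ne j'$, let $p$ be the probability that both lists have size at most $\ell$ and their projections meet.

Label each $u$ uniformly from $A_u$. Independently, label each $v$ by choosing a random incident edge $(u',v)$ and projecting a random element of $A_{u'}$. Use arbitrary labels when a list is empty. This labeling satisfies at least a $p/\ell^2$ fraction of the edges in expectation, so $p\le\ell^2\delta$. The spoiled fraction is therefore at most
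$$
\zeta+qC/\ell+q^2\ell^2\delta\le3\zeta,
$$
once we choose $\ell$ large and then $\delta$ small.

Next, define a function $f$ with values in $[0,\Theta]$.

- Set $f=0$ at $s$ and at the queried label points. Set $f=\Lambda$ at the other label points.
- Set $f=0$ on the inputs of every spoiled test and on all its copies of $G$.
- Set $f=\Theta$ on the inputs of every unspoiled test. Each of its copies has at most one output wired to a queried label point. If $a_j$ is such an output, use $\omega+f_j$ on that copy. If there is none, use the constant $\Theta$.

By Lemma 5.3(2), the copies agree on their shared inputs and satisfy their internal constraints. In (4), a queried label point has value $0$ and its output has value $0$ or $\omega$. An unqueried label point has value $\Lambda$ and its output has value in $[0,\Theta]$. So (4) holds in both cases. The wires at $s$ hold because $\beta\le1$.

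Thus $f$ is admissible and vanishes on $S\cup A$. This gives
$$
J(A)\ge\langle\mu,f\rangle\ge(1-\zeta)(1-3\zeta)\,\Theta.\tag{6}
$$

The ratio $(\omega+\Lambda/\rho)/\Theta$ can be made arbitrarily close to $1/\kappa(F_0)$ in case (a), and to $(1+1/\kappa(F_0))/2$ in case (b). For small enough $\zeta$, inequalities (5) and (6) give the stated gap. ∎

### C.2 Proof of Theorem 5.1(c)

Let $T$ consist of the label points and a set $Y$ of $Mk$ further points, and let $X=T\cup\{s\}$. Let $\mu_Y$ be uniform on $Y$.

Let $\mathcal P$ be the polytope of distributions $\nu(z_{u\sigma})=x_{u\sigma}/k$ satisfying two conditions. Each $x_u$ is a distribution on $\Sigma_U$. For each $v$, all edges $e=(u,v)$ push $x_u$ forward under $p_e$ to the same distribution $x_v$. Define $F$ by
$$
\operatorname{osc}(f|_T)\le1,\qquad|f(t)-f(s)|\le1/\beta\ \ (t\in T),\qquad|\langle\mu_Y-\nu,f\rangle|\le1/\kappa^*\ \ (\nu\in\mathcal P).
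$$
This class is symmetric. By duality it is described by a linear program of polynomial size, with auxiliary variables.

Minima preserve the first two constraints. The first constraint implies the third with $1$ in place of $1/\kappa^*$. Hence $\kappa(F)\le\kappa^*$. Also, $J(\varnothing)=1/\beta+\lambda/k$.

A satisfying labeling gives a member of $\mathcal P$ that is uniform on $k$ points. For large $M$, querying these points gives $J(A)\le1/\kappa^*+2\zeta$.

In the No case, take any $\nu\in\mathcal P$ and label all vertices independently from their distributions $x_u$ and $x_v$. An edge at $u$ is satisfied with probability at least $\sum_\sigma x_{u\sigma}^2$, so $\sum_{u,\sigma}x_{u\sigma}^2\le\delta k$. If $|A|\le Ck$, then Cauchy–Schwarz gives $\nu(A)\le\sqrt{C\delta}$. Moreover, $\mu_Y(A)\le C/M$.

For small $\delta$ and large $M$, the indicator of $T\setminus A$ therefore belongs to $F$. It vanishes on $S\cup A$, so $J(A)\ge1-C/M$. Taking $\zeta$ small and $M$ large completes the proof. ∎

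### C.3 Proof of Lemma 5.3

**A witness for $\kappa$.** Since $\rho<\kappa(F_0)$, some minimum $\varphi$ of members of $F_0$ lies outside $\rho F_0$. By separation, there is a zero-sum vector $v$ with
$$
D_{F_0}(v)=1,\qquad\langle v,\varphi\rangle>\rho .
$$
Shrink these members slightly toward $0$, and then add the same small vector to all of them. In this way we may assume that they lie in the interior of $F_0$ and that $\varphi$ is rational. For each coordinate $i$, let $\psi_i$ be a member attaining the minimum at $i$. Then
$$
\psi_i(i')-\psi_i(i)\ge\varphi(i')-\varphi(i)\qquad\text{for all }i'.\tag{7}
$$
The lemma is unchanged if $F_0$, the wire lengths and $\Lambda$ are multiplied by a common positive integer. After this scaling and a shift, we may assume that $\varphi$ is integer-valued with minimum $0$. It is nonconstant, because $\langle v,\varphi\rangle>0$. Let $B$ be an integer that bounds $\max\varphi$ and every $\operatorname{osc}\psi_i$.

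**The base network.** For a large integer $L$, let $G_0$ have the points $0,1,\dots,L+B$ and two terminals $a$ and $\tau$. Its constraints are:

- the tuples $(m+\varphi(1),\dots,m+\varphi(r))$ for $m=0,\dots,L$, in which we temporarily allow repeated points;
- symmetric wires of length $3B$ from $a$ to each of $0,\dots,B-1$;
- symmetric wires of length $3B$ from $\tau$ to each of $L+1,\dots,L+B$.

This network is connected, because each $m\le L$ shares a tuple with $m+\max\varphi$.

Let $f$ be admissible. Summing over the tuples and using $\sum_iv_i=0$, we obtain
$$
\begin{aligned}
L+1&\ge\sum_{m=0}^L\sum_iv_if(m+\varphi(i))\\
&=\sum_iv_i\Big(\sum_{\ell=L+1}^{L+\varphi(i)}f(\ell)-\sum_{\ell=0}^{\varphi(i)-1}f(\ell)\Big)\\
&\ge\langle v,\varphi\rangle\big(f(\tau)-f(a)\big)-6B^2\|v\|_1 .
\end{aligned}
$$
Put $\Lambda=L+2B$. Since $\langle v,\varphi\rangle>\rho$, we can fix $L$ so large that every admissible $f$ satisfies
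$$
f(\tau)-f(a)\le\Lambda/\rho.\tag{8}
$$

**The cover.** Form the bipartite incidence multigraph of $G_0$. Its vertices are the points and the constraints, and it has one edge for each coordinate of each constraint.

Every finite connected multigraph has finite connected covers of arbitrarily large girth, a standard consequence of the residual finiteness of free groups. Take a cover of girth greater than $4R$, where $R$ is specified below, and let $q$ be its degree. Give each lifted constraint its original type and coordinate order. This defines $G$, and the girth ensures that its tuples have distinct points. The inputs are the lifts of $\tau$, and the outputs are the lifts of $a$.

Given an admissible function on $G$, average it over the lifts of each point. By convexity, the result is admissible on $G_0$. So (8) proves property 1.

**A test function for one output.** Define heights on $G_0$, and hence on $G$, by
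$$
H(\ell)=\Lambda-\ell\ \ (\ge B),\qquad H(a)=\Lambda,\qquad H(\tau)=0 .
$$
Heights differ by at most $2B$ across any wire.

Fix an output $a_j$. The ball of radius $2R$ around it in the incidence graph is a tree, which we root at $a_j$. A point at distance $2d$ from the root has *depth* $d$. We define a function $\chi$ on the points of this tree, working away from the root and maintaining $0\le\chi\le H$. Start with $\chi(a_j)=\Lambda$.

Consider a constraint with parent $y$. Put $\alpha=\chi(y)/H(y)\in[0,1]$, taking $\alpha=0$ if $y$ is an input.

- If the constraint is a wire with child $x$, set $\chi(x)=\alpha H(x)$. Then $|\chi(x)-\chi(y)|\le2B$.
- If it is a tuple $(x_1,\dots,x_r)$ with $y=x_i$, set
$$
\chi(x_{i'})=\alpha\big(H(y)-\psi_i(i')+\psi_i(i)\big).
$$
This is nonnegative because $H(y)\ge B$. It is at most $\alpha H(x_{i'})$ by (7), because $H(y)-H(x_{i'})=\varphi(i')-\varphi(i)$. On this tuple, $-\chi$ equals $\alpha\psi_i$ plus a constant.

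We now let the effect of $\chi$ decay linearly with depth. On the tree, define
$$
f_j(x)=\Lambda-\Big(1-\frac{\operatorname{depth}(x)}R\Big)\chi(x),
$$
and set $f_j=\Lambda$ elsewhere. Then $0\le f_j\le\Lambda$ and $f_j(a_j)=0$. Inputs have height zero, so $f_j=\Lambda$ at every input.

It remains to check admissibility. On a constraint outside the tree, $f_j$ is constant. On a constraint whose parent has depth $d<R$, the function $f_j$ differs from $\Lambda-(1-d/R)\chi$ by a vector with entries in $[0,\Lambda/R]$. There are two cases.

- Across a wire, $f_j$ changes by at most $2B+\Lambda/R$. This is at most $3B$ for large $R$.
- On a tuple, $f_j$ is within $\Lambda/R$ in each coordinate of a constant plus a member of the set $\{\alpha\psi_i:0\le\alpha\le1,\ 1\le i\le r\}$. This set is compact and lies in the interior of $F_0$. So the tuple constraint holds for large $R$.

Both requirements on $R$ depend only on $F_0$, the $\psi_i$, $B$ and $\Lambda$. Thus $R$ can be fixed before the cover is chosen, and property 2 follows. ∎
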